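# Rates of convergence of B-spline estimators of the call-option price surface under strike and calendar no-arbitrage constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an $r$-smooth arbitrage-free call-option price surface, $r>5/2$, by tensor-product B-splines of degree at least $r-1$ on quasi-uniform grids. Fengler and Hin (2015) state that constrained least squares attains the optimal squared-error rate $n^{-r/(r+1)}$. We show that their bound fails for every $r>8$, and for every integer $r\ge6$ when the strike degree is $r-1$. For their linear constraints on the control net, we prove that the worst-case order of $L_2$-approximation is exactly $5/2$. Hence the best worst-case rate of their unpenalized quadratic program, over grids with $o(\sqrt n)$ coefficients, is exactly $n^{-5/7}$. Smoothing on a coarse grid and imposing the same constraints on a finer one restores the optimal rate under weaker assumptions. For bounded design densities, we find the smallest order of the fine grid that permits this.

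*JEL classification:* C14, C58, G13

*Keywords:* B-splines; No-arbitrage constraints; Rates of convergence; Shape-preserving approximation; State-price density

## 1. Introduction

Call prices across strikes and expiry dates reveal the risk-neutral distributions of the underlying asset. An estimated price surface serves this purpose only if it is free of arbitrage. It must therefore be decreasing and convex in the strike, and increasing in time-to-expiry. We ask what these constraints cost in statistical accuracy.

Fengler and Hin (2015), hereafter FH, estimate the surface $z_0$ from $n$ observations by a tensor-product (TP) B-spline with $J$ coefficients. Their Proposition 3.1 states that, for $r$-smooth $z_0$ with $r\ge3$ and degrees at least $r-1$, the least squares fit $\hat z^C$ over all splines of the required shape satisfies

$$\|\hat z^C-z_0\|_n^2=O_P\left(J/n+J^{-r}\right)\tag{1}$$

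in the empirical norm. This would give the optimal rate $n^{-r/(r+1)}$ of Stone (1982). Two questions remain. First, the proof assumes that constrained splines approximate $z_0$ as well as unconstrained ones, but the theory cited for this concerns unconstrained approximation. Second, the estimator that FH compute, here called $\hat z^N$, obeys stronger linear conditions on the control net and is not covered by (1).

In this paper, we obtain three results for quasi-uniform grids and degrees at least $r-1$.

1. For every $r>5/2$, the worst-case squared approximation error under the control-net conditions has exact order $J^{-5/2}$. The best worst-case rate of $\hat z^N$ with $J=o(\sqrt n)$ is $n^{-5/7}$, which is slower than Stone's rate.
2. The bound (1) is false for every $r>8$, whatever the degrees. For integers $r\ge6$ and strike degree $r-1$, it fails even at a polynomial surface. The number of derivatives lost by $\hat z^C$ tends to exactly two as $r\to\infty$.
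3. A two-grid version of the FH quadratic program attains Stone's rate for every $r>5/2$. The risk bound holds in finite samples and needs no lower bound on the design density. For bounded densities, a fine grid with order $n^{2r/(5r+5)}$ coefficients is sufficient and, in the worst case, necessary.

Earlier work on arbitrage-free estimation includes Aït-Sahalia and Duarte (2003) for a single expiry, and the surface constructions of Corlay (2013) and Buehler et al. (2026). Rates for univariate shape-constrained regression splines are studied by Meyer (2008), Wang and Shen (2012) and Lebair and Shen (2015); see Kopotun et al. (2008) for univariate approximation theory. The closest antecedent of our first result is de Boor and Daniel (1974), who show that non-negative B-spline coefficients limit uniform approximation to order two. Our lower bound for control nets builds on that phenomenon. The matching upper bound needs a new argument, because violations of convexity and monotonicity can accumulate along entire rows and columns of the net.

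Smoothing first and constraining afterwards is an established idea; see Delecroix et al. (1996), Mammen et al. (2001) and Chen et al. (2021). It is known to preserve rates when the constraint set contains the true function. A set of splines generally does not, and our contribution is to determine how large that set must be.

Section 2 fixes the class of surfaces. Section 3 defines the estimators and states their rates. Section 4 develops the approximation theory, and Section 5 concludes. The appendices collect facts on B-splines and the remaining proofs.

## 2. The call-option price surface

### 2.1. Overview and notation

As in FH, call prices are divided by the discounted forward and regarded as functions of forward moneyness and time-to-maturity. We take both variables in $[1/2,3/2]$ and subtract $1/2$, obtaining coordinates $(x,y)\in R=[0,1]^2$. Our upper bounds carry over to any rectangle, since rescaling only replaces the slope bound $-1$ below by another negative constant.

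Let $\mathcal A$ be the set of continuous $f:R\to[0,1]$ that are convex in $x$ with slopes in $[-1,0]$, and non-decreasing in $y$. For smooth $f$, this says that the six functions

$$f,\quad 1-f,\quad -f_x,\quad 1+f_x,\quad f_{xx},\quad f_y\tag{2}$$

are non-negative.

Write $r=k+\beta$ with $k$ an integer and $0<\beta\le1$. The norm $\|f\|_{(r)}$ is the largest of the sup-norms of the derivatives of order at most $k$ and the $\beta$-Hölder constants of those of order $k$. For $L\ge1$, put $\mathcal A_r(L)=\{f\in\mathcal A:\|f\|_{(r)}\le L\}$. We write $\|\cdot\|_q$ for the norm of $L_q(R)$ and $\operatorname{dist}$ for distance in $L_2(R)$.

Constants $c,C>0$ may change from line to line. They never depend on $n$, on the regularization parameter, or on the knots beyond their mesh ratio. In upper bounds, they depend on the surface only through $r$ and $L$.

### 2.2. Arbitrage-free test surfaces

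All lower bounds use *test surfaces*

$$z_0=z_*+c_0U,\qquad z_*(x,y)=\tfrac58-\tfrac x4+\tfrac y{16},\tag{3}$$

where $U$ is convex in $x$, $\|U\|_{(r)}<\infty$, and $c_0>0$ is small. Then $z_0\in\mathcal A_r(1)$, and every function in (2) other than the second derivative is bounded away from zero.

These surfaces extend to globally arbitrage-free ones. Join the left edge linearly to the price one at moneyness zero, and continue from the right edge with slope $-1/8$ until the price is zero. For shorter maturities interpolate linearly from the payoff, and for longer ones keep prices constant. The result satisfies the conditions of Roper (2010), listed as (C1)–(C5) in FH.

We also use $\zeta=z_*+x^2/16$, for which all six functions in (2) are at least $1/16$. For $r>2$, the class $\mathcal A_r(L)$ contains a Hölder ball around $\zeta$. Hence the lower bounds of Stone (1982) apply to it: under a uniform design and normal errors, no estimator of a derivative of order $m<r$ has worst-case squared $L_2$-error of smaller order than $n^{-(r-m)/(r+1)}$.

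## 3. The tensor-product B-spline estimators

### 3.1. Notation and definition of the estimators

We observe $Z_\nu=z_0(X_\nu,Y_\nu)+\varepsilon_\nu$, $\nu=1,\dots,n$. The empirical inner product and norm are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$.

Let $\mathcal S_h$ be a TP spline space on $R$ of degrees $(p_1,p_2)$, with coalescent boundary knots and simple interior knots. All knot intervals, in both directions, have lengths in $[h/\gamma,h]$, where $h\le1$ and $\gamma$ is fixed. The knots are non-random, and the dimension is $J\asymp h^{-2}$. Write $s=\sum\theta_{ij}B_i(x)B_j(y)$, and let $x_i,y_j$ be the Greville sites.

The exactly constrained set is $\mathcal S_h^C=\mathcal S_h\cap\mathcal A$. Its subset $\mathcal S_h^N$ is defined by the FH conditions on the control net:

$$0\le\theta_{ij}\le1,\qquad \theta_{ij}\le\theta_{i,j+1},\qquad -1\le\frac{\theta_{i+1,j}-\theta_{ij}}{x_{i+1}-x_i}\le\frac{\theta_{i+2,j}-\theta_{i+1,j}}{x_{i+2}-x_{i+1}}\le0 .\tag{4}$$

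Let $\mathcal S_H$ be a second such space, of dimension $K\asymp H^{-2}$, and let $\hat z$ be an unconstrained least squares fit in $\mathcal S_H$. For $\bullet\in\{N,C\}$ and $\lambda\ge0$, the *two-grid estimator* is

$$\tilde z^\bullet\in\operatorname*{argmin}_{s\in\mathcal S_h^\bullet}\ \|s-\hat z\|_n^2+\lambda|\theta|^2 .\tag{5}$$

For $\bullet=N$, this is the FH quadratic program applied to the fitted values of $\hat z$. If $\mathcal S_H=\mathcal S_h$, then $\|Z-s\|_n^2=\|Z-\hat z\|_n^2+\|\hat z-s\|_n^2$, so (5) reduces to the FH estimators. In that case, with $\lambda=0$, we write $\hat z^N$ and $\hat z^C$.

### 3.2. Large sample properties

#### 3.2.1. Assumptions

- **(A1)** The observations are i.i.d., $\mathrm E[\varepsilon\mid X,Y]=0$ and $\operatorname{Var}[\varepsilon\mid X,Y]\le\sigma^2$.
- **(A2)** $(X,Y)$ has a bounded density on $R$.
- **(A3)** $z_0\in\mathcal A_r(L)$ with $r>5/2$, and $p_1,p_2\ge r-1$.

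Lower bounds are proved in the following special case.

- **(G)** The design is uniform on $R$, and the errors are standard normal and independent of it. Moreover, $J\to\infty$ and $J^2/n\to0$.

For $r\ge3$, conditions (A1), (A3) and (G) imply all hypotheses under which FH state (1).

#### 3.2.2. Upper bounds

**Proposition 3.1.** *Under (A1)–(A3), for all $n,K,J$ and $\lambda\ge0$,*

$$\mathrm E\|\tilde z^N-z_0\|_n^2\le C\left(K/n+K^{-r}+J^{-5/2}+\lambda J\right),\tag{6}$$

$$\mathrm E\|\tilde z^C-z_0\|_n^2\le C\left(K/n+K^{-r}+J^{-\max\{5/2,\,r-2\}}+\lambda J\right).\tag{7}$$

*In particular, both risks are $O(n^{-r/(r+1)})$ if $K\asymp n^{1/(r+1)}$, $J\ge cn^{2r/(5r+5)}$ and $\lambda\le1/(nJ)$. Without (A2), the bounds (6) and (7) hold with $5/2$ replaced by $2$.*

**Proof.** See Appendix B. ■

Thus $J\asymp n^{2/5}$ suffices for every $r$. The choice $J\asymp n^{1/2}$ suffices for every design distribution on $R$, including those with finitely many expiry dates, which the FH assumptions exclude.

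The state-price density is a rescaled version of $\partial_x^2z_0$. To estimate it, we change the norm in the second step. For $q\in\{2,\infty\}$, put

$$\mathcal N_q(v)^2=\sum_{|\alpha|\le2}H^{2|\alpha|}\|D^\alpha v\|_q^2,$$

and let $\check z$ minimize $\mathcal N_q(s-\hat z)$ over $s\in\mathcal S_h^N$. For $q=2$, this is again a quadratic program.

**Proposition 3.2.** *Assume (A3) and $h^\rho\le CH^r$, where $\rho=\min\{r-2,2\}$. Then*

$$\|D^\alpha(\check z-z_0)\|_q\le CH^{-|\alpha|}\left(\|\hat z-z_0\|_q+H^r\right),\qquad|\alpha|\le2 .\tag{8}$$

*Suppose also that $q=2$, that (A1) and (A2) hold with a density bounded away from zero, and that $K\asymp n^{1/(r+1)}$. Then, for all $|\alpha|\le2$,*

$$\|D^\alpha(\check z-z_0)\|_2^2=O_P\left(n^{-(r-|\alpha|)/(r+1)}\right).$$

**Proof.** See Appendix B. ■

#### 3.2.3. Lower bounds

Put $y_\circ=1/2$ if $p_2\ge3$. If $p_2=2$, let $y_\circ$ be the midpoint of a maturity knot interval containing $1/2$.

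**Proposition 3.3.** *Assume (A1), (A3) and (G), with $z_0=z_*+c_0x^2(y-y_\circ)^2$. With probability tending to one,*

$$\inf_{s\in\mathcal S_h^N}\|s-z_0\|_n^2\ge cJ^{-5/2}\qquad\text{and}\qquad\|\hat z^N-z_0\|_n^2\ge cn^{-5/7}.$$

**Proof.** See Appendix B. ■

By (6), $\hat z^N$ attains $n^{-5/7}$ when $J\asymp n^{2/7}$, so this is its exact optimized worst-case rate. The first inequality applies to every estimator with values in $\mathcal S_h^N$. It shows that the order $n^{2r/(5r+5)}$ in Proposition 3.1 cannot be reduced under the conditions (4).

For $r>8$, define

$$\Delta(r)=\min\left\{\frac{r-8}2,\ 2-\frac9{r-3}\right\}>0 .\tag{9}$$

**Proposition 3.4.** *Assume (A1), (G) and $p_1,p_2\ge r-1$.*

*(i) Let $r>8$ and $0<\delta<\Delta(r)$. There is a test surface $z_0\in\mathcal A_r(1)$, depending only on $r$ and $\delta$, such that with probability tending to one,*

$$\inf_{s\in\mathcal S_h^C}\|s-z_0\|_n^2\ge cJ^{-(r-\delta)}\qquad\text{and}\qquad\|\hat z^C-z_0\|_n^2\ge cn^{-(r-\delta)/(r-\delta+1)}.$$

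*(ii) Let $r\ge6$ be an integer and $p_1=r-1$. There is a polynomial test surface, depending only on $r$, for which the first inequality holds with $\delta=1/4$.*

**Proof.** See Appendix B. ■

With $J\asymp n^{1/(r+1)}$, either part contradicts (1), as well as the corresponding FH bound for the regularized estimator. By (7), $\hat z^C$ does attain Stone's rate for smoothness $r-2$. For $r\ge9$, part (i) excludes Stone's rate for any smoothness above $r-2+9/(r-3)$.

## 4. Spline approximation under no-arbitrage constraints

The standard facts (B1)–(B4) used below are stated in Appendix A.

### 4.1. Conditions on the control net

For $p_1,p_2\ge2$, fact (B3) provides numbers $0\le a_i,b_j\le Ah^2$, with $A$ a constant, such that

$$T_{ij}f=(f-a_if_{xx}-b_jf_{yy})(x_i,y_j)\tag{10}$$

are the B-spline coefficients of $f$ whenever $f$ has total degree at most two. We shall show that, for $f\in\mathcal A_r(L)$, the net $Tf$ violates (4) substantially only at few nodes.

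For $G\in C^2[0,1]$, put

$$d_j(G)=\left(Ah^2G''(y_j)-\tfrac12G(y_j)\right)^+,$$

and define $d_i'(G)$ likewise at $x_i$. These functionals are subadditive and positively homogeneous. A *chain* is a family of non-negative functions that is totally ordered pointwise.

**Lemma 4.1.** *Let $1/2<\beta\le1$. Let $\mathcal G$ be a chain whose second derivatives have $\beta$-Hölder constant at most $L'$ and sup-norm at most $\bar\kappa\le L'$. Then, with $C$ depending on $L'$ but not on $\bar\kappa$,*

$$\sum_j\sup_{G\in\mathcal G}d_j(G)^2\le Ch^4\bar\kappa^{\,2-1/\beta}.$$

**Proof.** Choose any $G_j\in\mathcal G$ for each $j$. For $\kappa=\bar\kappa/2,\bar\kappa/4,\dots$, let $I_\kappa$ consist of the $j$ with $d_j(G_j)>0$ and $\kappa<G_j''(y_j)\le2\kappa$. These sets cover all $j$ with $d_j(G_j)>0$. For $j\in I_\kappa$,

$$d_j(G_j)\le2Ah^2\kappa,\qquad G_j(y_j)<4Ah^2\kappa .$$

Take an interval $W\subset[0,1]$ of length $(\kappa/2L')^{1/\beta}$. Among the $G_j$ with $j\in I_\kappa$ and $y_j\in W$, let $G$ be the smallest. Then $G''\ge\kappa/2$ on $W$, and $G<4Ah^2\kappa$ at *all* these sites. If two of them are a distance $d$ apart, evaluation at their midpoint gives

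$$0\le4Ah^2\kappa-\kappa d^2/16 .$$

Thus $d\le8\sqrt A\,h$, and $W$ contains at most $C$ such sites. Hence $|I_\kappa|\le C\kappa^{-1/\beta}$. Summing $Ch^4\kappa^{2-1/\beta}$ over $\kappa$ proves the claim. ■

**Theorem 4.2.** *Let $r>5/2$ and $p_1,p_2\ge2$. Every $f\in\mathcal A_r(L)$ satisfies $\operatorname{dist}(f,\mathcal S_h^N)\le Ch^{5/2}$.*

**Proof.** We may assume $r=2+\beta$ with $1/2<\beta\le1$. Put $\theta=Tf$. Subtracting a quadratic Taylor polynomial on each cell shows that the spline with coefficients $\theta$ is uniformly within $Ch^r$ of $f$. By (B1), it suffices to find a net $\theta^*$ satisfying (4) with $|\theta^*-\theta|^2\le Ch^3$.

Call an array $(e_{ij})$ *small* if $\sum_{i,j}(e_{ij}^+)^2\le Ch^3$. Sums and maxima of a bounded number of small arrays are small, and so is the constant array $Ch^r$. If each $i$ is assigned a chain $\mathcal G_i$ as in Lemma 4.1, with $L'\le C$, then $\sup_{G\in\mathcal G_i}d_j(G)$ is small. The same holds with the axes exchanged. Below, empty maxima are zero and $M\ge1$ is a sufficiently large constant.

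*Step 1: Price bounds.* Since $f_{xx}\ge0$, formula (10) gives

$$\theta_{kj}-1\le d_j\big(1-f(x_k,\cdot)\big),\qquad-\theta_{ij}\le d_i'\big(f(\cdot,y_j)\big)+d_j\big(f(x_i,\cdot)\big).$$

The functions $1-f(x_k,\cdot)$ form a chain. Hence the arrays $\max_k\theta_{kj}-1$ and $-\theta_{ij}$ are small.

*Step 2: Monotonicity and slopes.* Let $l<j$, $G=f(\cdot,y_j)-f(\cdot,y_l)$ and $F=f(x_i,\cdot)$. We claim that

$$\theta_{il}-\theta_{ij}=-G(x_i)+a_iG''(x_i)+b_jF''(y_j)-b_lF''(y_l)\le d_i'(G)+Ch^r.\tag{11}$$

Suppose $y_j-y_l\ge Mh$. As $F$ is monotone, each second difference of $F$ with step $Mh/2$ inside $[y_l,y_j]$ has modulus at most $G(x_i)$. Therefore, at $y_l$ and at $y_j$,

$$h^2|F''|\le4M^{-2}G(x_i)+C_Mh^r.$$

This gives (11) if $M^2\ge16A$.

Suppose instead $y_j-y_l<Mh$. Let $P$ be the quadratic Taylor polynomial of $f$ at $(x_i,y_j)$. At both nodes, $Tf-TP=O(h^r)$. By (B2) and (B3), the quotient $(T_{ij}P-T_{il}P)/(y_j-y_l)$ is an average of values of the affine function $P_y$ at points of $R$ within $Ch$ of $(x_i,y_j)$. At such points $P_y\ge f_y-Ch^{r-1}\ge-Ch^{r-1}$, and (11) follows again.

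For fixed $j$, the functions $G$ form a chain as $l$ varies. So $\max_{l<j}(\theta_{il}-\theta_{ij})$ is small. The argument used only smoothness and monotonicity, and the increments also form a chain when the lower index is the fixed one. Applying it in the $x$-direction to $-f$ and to $f+x$ shows that

$$\max_{k<i}(\theta_{ij}-\theta_{kj})\qquad\text{and}\qquad\max_{k>i}\big(\theta_{ij}-\theta_{kj}-(x_k-x_i)\big)$$

are small.

*Step 3: Convexity.* For $k<i<m$, put $u=x_i-x_k$, $v=x_m-x_i$ and $\omega=v/(u+v)$. Define

$$\Lambda=\theta_{ij}-\omega\theta_{kj}-(1-\omega)\theta_{mj},\qquad G=\omega f(x_k,\cdot)+(1-\omega)f(x_m,\cdot)-f(x_i,\cdot).$$

We claim that $\Lambda\le d_j(G)+Ch^r$. If $u+v<Mh$, this holds because the Taylor polynomial $P$ has $P_{xx}\ge0$, so that $TP$ has convex rows by (B2).

If $u+v\ge Mh$, write $g=f_{xx}(\cdot,y_j)\ge0$. Then

$$\Lambda\le-G(y_j)+b_jG''(y_j)+Ah^2\big(\omega g(x_k)+(1-\omega)g(x_m)\big),$$

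$$G(y_j)=\int_{x_k}^{x_m}\min\{\omega(t-x_k),(1-\omega)(x_m-t)\}\,g(t)\,dt .$$

For $Mh/4\le t-x_k\le Mh/2$, the kernel is at least $\min\{\omega Mh/4,u/2\}\ge c\omega h$, with $c$ independent of $M$. There we also have $g(t)\ge g(x_k)-L(Mh)^\beta$. Hence

$$\omega h^2g(x_k)\le CM^{-1}G(y_j)+C_Mh^r,$$

with $C$ independent of $M$. By symmetry, the same bound holds for $(1-\omega)h^2g(x_m)$. The claim follows for large $M$.

The functions $G$ depend on two parameters and need not form a chain, so we split them. The difference quotients $D_t=(f(x_i+t,\cdot)-f(x_i,\cdot))/t$ increase with $t$, and

$$G=\frac{uv}{u+v}(D_v-D_{-u}).$$

Let $w$ be the power of two with $w\le\min\{u,v\}<2w$. Since $uv/(u+v)\le2w$,

$$d_j(G)\le2d_j\big(w(D_v-D_w)\big)+2d_j\big(w(D_w-D_{-u})\big).$$

For fixed $i$ and $w$, the two arguments range over chains, indexed by $v\ge w$ and by $u\ge w$. Their second derivatives have Hölder constant at most $4L$. They have sup-norm at most $2Lw^\beta$, because $|D_t''|\le L|t|^{\beta-1}$. Lemma 4.1 now gives, for each $i$,

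$$\sum_j\max_{k<i<m}d_j(G)^2\le Ch^4\sum_{w=1,1/2,1/4,\dots}w^{2\beta-1}\le Ch^4 .$$

Thus $\max_{k<i<m}\Lambda$ is small.

*Step 4: Repair of the net.* We compose a convex minorant with a monotone majorant, in the spirit of the operators of Chen et al. (2021). Put $t_{kj}=\min\{\theta_{kj},1\}$. Let $\phi_j$ be the supremum of all affine functions with slope in $[-1,0]$ that are at most $t_{kj}$ at every $x_k$. Define

$$\theta^*_{ij}=\max\{0,\phi_0(x_i),\dots,\phi_j(x_i)\}.$$

This net satisfies (4). Since $\phi_l(x_i)\le\theta_{il}$, Steps 1 and 2 show that $\theta^*-\theta$ is small.

A line through $(x_i,b)$ is admissible for $\phi_j$ exactly when $b\le t_{ij}$ and its slope lies in $[-1,0]$ and in one half-line for each $k\ne i$. Finitely many intervals have a common point exactly when they meet pairwise. Consequently, $\phi_j(x_i)$ is the minimum of the numbers

$$t_{kj}\ \ (k\le i),\qquad t_{kj}+x_k-x_i\ \ (k>i),\qquad\omega t_{kj}+(1-\omega)t_{mj}\ \ (k<i<m).$$

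Also $t_{kj}\ge\theta_{kj}-(\max_m\theta_{mj}-1)^+$. Steps 1–3 therefore show that $\theta_{ij}-\phi_j(x_i)$ is small, and hence so is $\theta-\theta^*$. This proves $|\theta^*-\theta|^2\le Ch^3$. ■

The exponent is sharp, even for a surface that itself belongs to $\mathcal S_h^C$.

**Proposition 4.3.** *Let $p_1,p_2\ge2$ and $z_0=z_*+c_0x^2(y-y_\circ)^2$. Then $\operatorname{dist}(z_0,\mathcal S_h^N)\ge ch^{5/2}$ for small $h$.*

**Proof.** Let $\pi_j$ be the B-spline coefficients of $(y-y_\circ)^2$, and put $\mu=-\min_j\pi_j$. By the choice of $y_\circ$, three consecutive B-splines contain $y_\circ$ in their supports, at distance at least $h/(2\gamma)$ from the endpoints. By scaling and compactness, their values at $y_\circ$ are at least $c$.

Since $\sum_j\pi_jB_j(y_\circ)=0$, we have $\mu\ge0$, and those three coefficients have modulus at most $C\mu$. The second derivative equals $2$, so by (B2) their two difference quotients differ by at least $ch$. Hence $\mu\ge ch^2$.

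Fix $j$ with $\pi_j=-\mu$. Row $j$ of the net of $z_0$ is an affine function of $x_i$ minus $c_0\mu(x_i^2-2a_i)$. For $s\in\mathcal S_h^N$, let $(e_i)$ be row $j$ of the net of $s-z_0$. If $x_k\le1/5$, $2/5\le x_i\le3/5$ and $x_m\ge4/5$, then, in the notation of Step 3,

$$\omega e_k+(1-\omega)e_m-e_i\ge c_0\mu(uv-2Ah^2)\ge ch^2 .$$

There are at least $c/h$ disjoint triples of this kind. So $\sum_ie_i^2\ge ch^3$, and (B1) completes the proof. ■

### 4.2. Approximation of derivatives

The next lemma uses the classical device of adding a strictly feasible polynomial; compare Anastassiou (1991).

**Lemma 4.4.** *Let $f\in\mathcal A_r(L)$, $r>2$, $p_1,p_2\ge r-1$ and $\rho=\min\{r-2,2\}$. There are $s^C\in\mathcal S_h^C$ and $s^N\in\mathcal S_h^N$ such that, for $|\alpha|\le2$,*

$$\|D^\alpha(s^C-f)\|_\infty\le Ch^{r-2},\qquad\|D^\alpha(s^N-f)\|_\infty\le Ch^\rho .$$

**Proof.** If $h$ is bounded away from zero, take $z_*$. Otherwise consider $s=(1-t)Qf+t\zeta$, with $Q$ from (B4). Let $g$ be one of the functions (2) for $f$, and $g_Q$ its counterpart for $Qf$. Then $\|g_Q-g\|_\infty\le Ch^{r-2}$, so $t=C'h^{r-2}$ gives $s\in\mathcal S_h^C$.

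The Schoenberg spline $Vg$ in the spline space of $g_Q$ has non-negative coefficients, and $\|Vg-g_Q\|_\infty\le Ch^\rho$ by (B3). (Degree zero occurs only if $\rho\le1$.) By (B1), the coefficients of $g_Q$ are at least $-Ch^\rho$. Likewise, the corresponding coefficients for $\zeta$ are at least $1/16-Ch^\rho$. By (B2), $t=C'h^\rho$ gives $s\in\mathcal S_h^N$. The error bounds follow from (B4). ■

If all six functions (2) are strictly positive on $R$, the same argument gives $Qf\in\mathcal S_h^N$ for small $h$. The bound (1) is therefore correct at each fixed surface at which no constraint binds.

### 4.3. Exact constraints

**Theorem 4.5.** *Let $p_1,p_2\ge r-1$.*

*(i) For $r>8$ and $0<\delta<\Delta(r)$, there is a test surface $z_0$, depending only on $r$ and $\delta$, with $\operatorname{dist}(z_0,\mathcal S_h^C)\ge h^{r-\delta}$ for all small $h$. It has $U_{xx}=2$ on $[0,1]\times[0,1/4]$.*

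*(ii) If $r=p_1+1\ge6$, there is a polynomial test surface $z_0$, depending only on $r$, with $\operatorname{dist}(z_0,\mathcal S_h^C)\ge ch^{r-1/4}$ for all small $h$.*

**Proof.** See Appendix C. ■

In both examples, the state-price density vanishes along a curve that is almost parallel to the strike axis. A feasible spline can only overestimate the density on this curve, and it cannot match it exactly. The excess is integrated twice and accumulates in the price.

## 5. Concluding remarks

Imposing no-arbitrage on the grid used for smoothing can slow down convergence. Under the control-net conditions, the optimized worst-case rate is $n^{-5/7}$ for all $r>5/2$, within the FH range $J=o(\sqrt n)$. Under the exact conditions, almost two derivatives are lost when $r$ is large. Using a finer grid for the constraints removes both losses and leaves the form of the quadratic program unchanged.

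For the exact conditions our results are not complete. We do not know whether (1) holds outside the cases of Proposition 3.4, for instance for $r=3,4,5$. For fixed $r>8$, we only locate the approximation exponent between $r-2$ and $r-\Delta(r)$.

## Appendix A. B-splines: basic properties

We use the following standard facts; see de Boor (2001) and Schumaker (2007).

**(B1) Stability.** B-splines are non-negative, sum to one and have supports of diameter $O(h)$. Consecutive Greville sites are a distance $\asymp h$ apart. Moreover, $\|s\|_\infty\asymp\max|\theta_{ij}|$ and $\|s\|_2^2\asymp h^2|\theta|^2$.

**(B2) Derivatives.** The coefficients of $s_x$ in the basis of degrees $(p_1-1,p_2)$ are $(\theta_{i+1,j}-\theta_{ij})/(x_{i+1}-x_i)$, and similarly for $s_y$. Thus $s\in\mathcal S_h^N$ exactly when the six splines (2) formed from $s$ have non-negative coefficients.

**(B3) Polynomial reproduction.** The Schoenberg spline $Vf$ has coefficients $f(x_i,y_j)$. The operator $V$ reproduces affine functions and maps $\mathcal A$ into $\mathcal S_h^N$. It satisfies $\|Vf-f\|_\infty\le Ch^\rho\|f\|_{(\rho)}$ for $0<\rho\le2$. In degree zero, with midpoints as sites, this bound holds for $\rho\le1$.

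For $p_1\ge2$ and strike knots $(\xi_k)$, Marsden's identity shows that $x^2$ has coefficients $x_i^2-2a_i$, where

$$x_i=\frac1{p_1}\sum_{k=1}^{p_1}\xi_{i+k},\qquad a_i=\frac1{2p_1(p_1-1)}\sum_{k=1}^{p_1}(\xi_{i+k}-x_i)^2 .$$

Defining $b_j$ likewise gives (10).

**(B4) Approximation and inverse inequalities.** If $p_1,p_2\ge r-1$, there is a quasi-interpolant $Qf\in\mathcal S_h$ with $\|D^\alpha(Qf-f)\|_\infty\le Ch^{r-|\alpha|}\|f\|_{(r)}$ for $|\alpha|<r$. On a knot interval or cell, differentiating a polynomial of fixed degree multiplies its $L_q$-norm by at most $C/h$. Its sup-norm there is at most $C$ times its root mean square.

## Appendix B. Asymptotic analysis

### B.1. Comparison of norms

Suppose that the design density is bounded away from zero and infinity, and that $J^2/n\to0$. By (B1), the population Gram matrix of the functions $h^{-1}B_iB_j$ has eigenvalues $\asymp1$. Its empirical version has $O(J)$ entries that can be non-zero, each of variance $O(J/n)$. The two matrices therefore differ by $o_P(1)$ in Frobenius norm; compare Newey (1997).

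We apply the resulting norm equivalence to $s-Qz_0$. Under (A3), with probability tending to one,

$$\|s\|_n\ge c\|s\|_2\quad\text{and}\quad\|s-z_0\|_n\ge c\|s-z_0\|_2-Ch^r\qquad\text{for all }s\in\mathcal S_h .\tag{12}$$

### B.2. Proofs of Propositions 3.1 and 3.2

Given the design, $\hat z$ is an orthogonal projection onto a space of dimension at most $K$. By (A1) and (B4),

$$\mathrm E\|\hat z-z_0\|_n^2\le\sigma^2K/n+CK^{-r}.\tag{13}$$

Every $s\in\mathcal S_h^\bullet$ has $|\theta|^2\le CJ$. Comparing $\tilde z^\bullet$ with $s$ in (5) gives

$$\|\tilde z^\bullet-z_0\|_n\le2\|\hat z-z_0\|_n+\|s-z_0\|_n+C\sqrt{\lambda J}.$$

Under (A2), a non-random $s$ satisfies $\mathrm E\|s-z_0\|_n^2\le C\|s-z_0\|_2^2$. Choosing $s$ from Theorem 4.2, or $s=s^C$ from Lemma 4.4, proves (6) and (7). Without (A2), use the uniform bounds for $Vz_0$ and $s^C$. This proves Proposition 3.1.

Similarly, $\mathcal N_q(\check z-z_0)\le2\mathcal N_q(\hat z-z_0)+\mathcal N_q(s^N-z_0)$. The last term is at most $Ch^\rho\le CH^r$. Applying (B4) in $\mathcal S_H$ to $\hat z-Qz_0$ and $Qz_0-z_0$ gives

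$$\mathcal N_q(\hat z-z_0)\le C\left(\|\hat z-z_0\|_q+H^r\right),$$

which proves (8). If $K\asymp n^{1/(r+1)}$, then $K^2/n\to0$. So (12) for $\mathcal S_H$ and (13) yield $\|\hat z-z_0\|_2=O_P(H^r)$, and the last claim follows. ■

### B.3. Proofs of Propositions 3.3 and 3.4

The bounds on the infima follow from (12), Proposition 4.3 and Theorem 4.5. It remains to show that a larger $J$ cannot compensate.

**Lemma B.1.** *Assume (A1), (A3) and (G). Let $z_0$ be a test surface with $U_{xx}\ge c$ on $R_0=[0,1]\times[0,1/4]$. For $\bullet\in\{N,C\}$, with probability tending to one,*

$$\|\hat z^\bullet-z_0\|_n^2\ge c\min\{J/n,\ n^{-2/3}\}.$$

**Proof.** Put $t=\max\{h^2,1/(h\sqrt n)\}$. By (G), $t/h\to0$. For a large constant $M$, place $D\asymp1/(h\sqrt t)$ disjoint rectangles in $R_0$, each of width $M\sqrt t$ in $x$ and $Mh$ in $y$.

Let $0\le\phi_k\le1$ be a rescaled smooth bump supported in the $k$th rectangle, equal to one on the concentric rectangle with half the side lengths. For a small constant $c_1$, large $n$ and all choices of signs,

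$$f=z_0+c_1t\sum_k\pm\phi_k\in\mathcal A .$$

Indeed, the perturbation and its first derivatives tend to zero, and its second $x$-derivative is at most $Cc_1$ in modulus.

The splines $V\phi_k$ are non-negative, their sum is at most one, and $\|V\phi_k\|_2^2\ge c/D$. Put

$$\Xi=\sum_k|\langle\varepsilon,V\phi_k\rangle_n| .$$

Given a design satisfying (12), $\Xi$ has mean at least $c\sqrt{D/n}$. It is $n^{-1/2}$-Lipschitz in the normal error vector, because $\|\sum_k\pm V\phi_k\|_n\le1$. By the Gaussian Poincaré inequality, its conditional variance is at most $1/n$. As $D\to\infty$, we get $\Xi\ge c\sqrt{D/n}$ with probability tending to one.

Give $\phi_k$ the sign of $\langle\varepsilon,V\phi_k\rangle_n$, and put $v=Vf-z_0$. Then $\|v\|_\infty\le Ct$, and with probability tending to one,

$$\langle\varepsilon,v\rangle_n=c_1t\,\Xi+O_P(h^2/\sqrt n)\ge ct\sqrt{D/n}.$$

Let $e=\hat z^\bullet-z_0$. Since $Vf$ lies in the convex set $\mathcal S_h^\bullet$, least squares gives $\langle\varepsilon-e,v-e\rangle_n\le0$. Hence

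$$\langle\varepsilon,v\rangle_n\le(\Gamma+\|v\|_n)\|e\|_n,$$

where $\Gamma$ is the empirical norm of the projection of $\varepsilon$ onto the span of $\mathcal S_h$ and $z_0$. Given the design, $n\Gamma^2$ is chi-squared with at most $J+1$ degrees of freedom. So $\Gamma\le C\sqrt{J/n}\le Ct$ with probability tending to one, and then $\|e\|_n^2\ge cD/n$. Finally,

$$D\asymp\min\{J,(Jn)^{1/4}\}\ge\min\{J,n^{1/3}\}.\qquad■$$

For $a\ge2$, we have $J^{-a}+\min\{J/n,n^{-2/3}\}\ge n^{-a/(a+1)}$ for every $J$. Taking $a=5/2$ and $a=r-\delta$ completes both proofs. ■

## Appendix C. Proofs on exactly constrained TP B-splines

### C.1. Proof of Theorem 4.5(i)

*Construction.* By (9), we can choose $0<\vartheta<\min\{1,6/(r-3)\}$ with $\delta':=\vartheta(r-6)/2-1>\delta$. For $k\ge1$, put

$$\eta=2^{-k},\qquad\tau=\eta^\vartheta,\qquad\ell=\eta/\tau,\qquad P(x)=\tau^2+\sin^2(x/\ell).$$

Note that $\tau^{r/2-2}=\eta^{1+\delta'+\vartheta}$. Define

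$$\begin{aligned}g_k(x,y)&=\ell^{r-2}P(x)\left(\ell\sin(y/\ell)-\tau^{r/2}/P(x)\right)^2\\&=\ell^rP(x)\sin^2(y/\ell)-2\ell^{r-1}\tau^{r/2}\sin(y/\ell)+\ell^{r-2}\tau^r/P(x),\end{aligned}\tag{14}$$

and $U_k(x,y)=\int_0^x(x-t)g_k(t,y)\,dt$. Each $U_k$ is convex in $x$.

Since $\tau^{r/2}\le\ell$, the first two terms of (14) contribute at most $C_m\ell^{r-m}$ to derivatives of $U_k$ of order $m$. Next, $|P^{(m)}|\le C_m\eta^{-m}P$. For $m=1$ this follows from $2\tau|\sin(x/\ell)|\le P$, and for $m\ge2$ from $\tau^m\le P$. Hence $|(1/P)^{(m)}|\le C_m\eta^{-m}\tau^{-2}$. The third term thus contributes at most $C_m\eta^{r-m}$ for $m\ge2$, and a bounded amount for $m<2$. Interpolating between the orders $\lceil r\rceil-1$ and $\lceil r\rceil$, term by term, gives $\sup_k\|U_k\|_{(r)}<\infty$.

Choose disjoint intervals $I_k\subset[1/2,1]$ with $|I_k|\asymp k^{-2}$. Let $\chi_k\ge0$ be a rescaled smooth bump supported in $I_k$ and equal to one on its middle half. Let $\chi_0\ge0$ be smooth, equal to one on $[0,1/4]$ and zero on $[1/2,1]$. In (3), take

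$$U=x^2\chi_0(y)+\sum_{k\ge1}|I_k|^{r+1}\chi_k(y)U_k(x,y).$$

The $k$th term has $\|\cdot\|_{(r)}$-norm $O(|I_k|)$, so the series converges in that norm and defines a test surface.

*The error on one strip.* Given a small $h$, fix $k$ with $h/2<\eta\le h$, and put $\kappa=c_0|I_k|^{r+1}$. Both $\kappa$ and $|I_k|$ are of the order of negative powers of $\log(1/h)$. Let $s\in\mathcal S_h^C$ and $e=s-z_0$.

Take $y_*\in2\pi\ell\mathbb Z$ in the middle third of $I_k$. On the strip $|y-y_*|\le2h$ we have $\partial_x^2z_0=\kappa g_k$. Put

$$E^2=h^{2r}+\frac1h\int_{|y-y_*|\le2h}\int_0^1e^2\,dx\,dy,\qquad W(x)=\sup_{|y-y_*|\le h}|e_{xxy}(x,y)| .$$

Applying (B4) cell by cell to $s-Qz_0$ gives, in $L_2[0,1]$,

$$\|e(\cdot,y_*)\|\le CE,\qquad\|W\|\le Ch^{-3}E .$$

The function $g_k$ vanishes on the curve $y=y_*+\psi(x)$, where

$$\psi(x)=\ell\arcsin\frac{\tau^{r/2}}{\ell P(x)},\qquad0\le\psi\le\frac{2\tau^{r/2}}P\le h .$$

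Since $\int_0^1P^{-2}\le C\tau^{-3}$, we have $\|\psi\|\le C\tau^{(r-3)/2}$. On the curve, $e_{xx}=s_{xx}\ge0$. Therefore $e_{xx}(x,y_*)\ge-\psi(x)W(x)$. With $\varphi=x^2(1-x)^2$, two integrations by parts give

$$\int_0^1\varphi\,|e_{xx}(x,y_*)|\,dx\le\int_0^1\varphi''e(x,y_*)\,dx+2\int_0^1\varphi\psi W\,dx\le C\tau^{(r-3)/2}h^{-3}E .\tag{15}$$

The last step uses $\vartheta(r-3)/2\le3$.

To bound the left side from below, take $x_*\in\pi\ell\mathbb Z\cap[1/3,2/3]$. Uniformly for $|t|\le2$,

$$\partial_x^2z_0(x_*+\eta t,y_*)=\frac{\kappa\eta^{r-2}}{1+\tau^{-2}\sin^2(\tau t)}=\kappa\eta^{r-2}\left(\frac1{1+t^2}+o(1)\right).$$

A knot interval containing $x_*$ corresponds to a $t$-interval in $[-2,2]$ of length at least $1/\gamma$. Every such interval contains one of finitely many fixed non-degenerate intervals. On each of these, $1/(1+t^2)$ has positive $L_1$-distance from the polynomials of degree $p_1$.

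Hence each $x_*$ contributes at least $c\kappa\eta^{r-1}$ to the left side of (15). There are $\asymp1/\ell$ such points, and they lie in distinct knot intervals. So $c\kappa h^{r-2}\tau\le C\tau^{(r-3)/2}h^{-3}E$, that is,

$$\tau^{1/2}E\ge c\kappa h^{r+1}\tau^{-(r-6)/2}\ge c\kappa h^{r-\delta'} .$$

In particular, the term $h^{2r}$ in $E^2$ is negligible.

*Summation.* There are $\asymp|I_k|/\ell$ choices of $y_*$, and their strips are disjoint. Since $h/\ell\asymp\tau$,

$$\|e\|_2^2\ge c|I_k|\kappa^2h^{2(r-\delta')}\ge h^{2(r-\delta)}$$

for small $h$. ■

### C.2. Proof of Theorem 4.5(ii)

Write $p=p_1\ge5$, and move the origin to the center of $R$. Let $U$ be the polynomial with

$$U_{xx}=(y-x^2)^2(1+x^{p-5})\ge0,\qquad U(0,y)=U_x(0,y)=0 .$$

Put $w=\sqrt h$. The arc $y=x^2$, $0\le x\le w$, meets a bounded number of maturity knot lines. Hence, for small $h$, there is an interval $I\subset[0,w]$ of length $\asymp w$ over which the arc stays in one maturity knot interval $I'\subset[-h,2h]$.

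Let $s\in\mathcal S_h^C$. On $I\times I'$, write

$$e=s-z_0=\sum_{m=0}^{p_2}e_m(x)y^m .$$

For $m\ge1$, $e_m$ is a spline of degree $p$ with simple knots. The function $e_0$ is such a spline plus a fixed non-zero multiple of $x^{p+1}$. Let $E$ be the root mean square of $e$ on $I\times I'$. Equivalence of norms for polynomials in $y/h$ gives

$$\int_I|e_m|\le CEw^{1-2m}.\tag{16}$$

The function $F(x)=e_{xx}(x,x^2)=\sum_me_m''(x)x^{2m}$ equals $s_{xx}(x,x^2)$, so it is non-negative. Let $\varphi,\varphi_1\ge0$ be smooth bumps rescaled to $I$. We take $\varphi$ supported in $I$ and equal to one on its middle half, and $\varphi_1$ supported in the middle third. Two integrations by parts and (16) give

$$\int\varphi F\le CE/w .\tag{17}$$

Between strike knots, $F$ is a polynomial of bounded degree, and

$$F^{(p-1)}=e_0^{(p+1)}+\sum_{m\ge1}\sum_{l=0}^{p-2}\binom{p-1}{l}e_m^{(l+2)}\,(x^{2m})^{(p-1-l)} .$$

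The first term is a fixed non-zero constant. Multiply any other term by $\varphi_1$ and integrate by parts $l+2\le p$ times. This is permitted because $e_m^{(p-1)}$ is Lipschitz. By (16), the result is $O(Ew^{-p})$. Thus, with the derivative taken between knots,

$$\int\varphi_1|F^{(p-1)}|\ge cw-CEw^{-p}.$$

If $E\le h^p$, the right side is at least $cw$ for small $h$. The inverse inequality in (B4), the sign of $F$ and (17) then give

$$ch^{p-1}w\le C\int\varphi F\le CE/w .$$

So $E\ge ch^p$ in either case. Consequently $\|e\|_2\ge c(wh)^{1/2}h^p=ch^{p+3/4}=ch^{r-1/4}$. ■

## References

Aït-Sahalia, Y., Duarte, J., 2003. Nonparametric option pricing under shape restrictions. J. Econometrics 116, 9–47.

Anastassiou, G.A., 1991. Bivariate monotone approximation. Proc. Amer. Math. Soc. 112, 959–964.

Buehler, H., Horvath, B., Kratsios, A., Limmer, Y., Saqur, R., 2026. SANOS: Smooth strictly arbitrage-free non-parametric option surfaces. arXiv:2601.11209.

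Chen, X., Chernozhukov, V., Fernández-Val, I., Kostyshak, S., Luo, Y., 2021. Shape-enforcing operators for generic point and interval estimators of functions. J. Mach. Learn. Res. 22. arXiv:1809.01038.

Corlay, S., 2013. B-spline techniques for volatility modeling. arXiv:1306.0995.

de Boor, C., 2001. A Practical Guide to Splines, revised ed. Springer, New York.

de Boor, C., Daniel, J.W., 1974. Splines with nonnegative B-spline coefficients. Math. Comp. 28, 565–568.

Delecroix, M., Simioni, M., Thomas-Agnan, C., 1996. Functional estimation under shape constraints. J. Nonparametr. Stat. 6, 69–89.

Fengler, M.R., Hin, L.-Y., 2015. Semi-nonparametric estimation of the call-option price surface under strike and time-to-expiry no-arbitrage constraints. J. Econometrics 184, 242–261.

Kopotun, K., Leviatan, D., Prymak, A., 2008. Constrained spline smoothing. SIAM J. Numer. Anal. 46. arXiv:1403.7983.

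Lebair, T.M., Shen, J., 2015. Uniform Lipschitz property of nonnegative derivative constrained B-splines and applications to shape constrained estimation. arXiv:1510.05314.

Mammen, E., Marron, J.S., Turlach, B.A., Wand, M.P., 2001. A general projection framework for constrained smoothing. Statist. Sci. 16, 232–248.

Meyer, M.C., 2008. Inference using shape-restricted regression splines. Ann. Appl. Stat. 2, 1013–1033.

Newey, W.K., 1997. Convergence rates and asymptotic normality for series estimators. J. Econometrics 79, 147–168.

Roper, M., 2010. Arbitrage free implied volatility surfaces. Working paper, University of Sydney.

Schumaker, L., 2007. Spline Functions: Basic Theory, third ed. Cambridge University Press, Cambridge.

Stone, C.J., 1982. Optimal global rates of convergence for nonparametric regression. Ann. Statist. 10, 1040–1053.

Wang, X., Shen, J., 2012. Uniform convergence and rate adaptive estimation of a convex function. arXiv:1205.0023.
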